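\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\method}{\texttt{PP-SSL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{A Short Convergence Proof for\\ Prediction-Powered Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-Powered Semi-Supervised Learning (\method) trains a model with unbiased gradients that mix true labels and pseudo-labels, and learns the mixing weight during training. Shoham et al.\ proved that on smooth, bounded, non-convex objectives it converges at the rate given by the optimal weight, up to a term of order $1/T$. We give a short, self-contained proof of this theorem, for the same algorithm, under the same assumptions, and with smaller constants. The idea is to split the update direction into a true gradient, a tuning error, and noise, and to take the inner product of each part with the update direction itself. The three resulting terms give the three terms of the rate. No small-loss regret bound is needed, and there is no implicit inequality to solve.
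\end{abstract}

\section{Introduction}

Pseudo-labels produced by a teacher model are plentiful, but training on them transfers the teacher's mistakes to the student. Prediction-Powered Inference (PPI)~\cite{ppi} cancels this bias with a small labeled sample, and \texttt{PPI++}~\cite{ppipp} weights the pseudo-label terms by a parameter $\lambda$ chosen to reduce variance. The \method{} algorithm of Shoham et al.~\cite{shoham} uses this construction for training. It runs two coupled copies of AdaGrad, one for the model and one for $\lambda$. The main theorem of that paper~\cite[Theorem~3.5]{shoham} states that the leading term of the convergence rate depends on the variance bound $V^*$ of an optimal weight $\lambda^*$, which the algorithm does not know.

The proof in~\cite{shoham} compares the second moments of the gradients actually used with those of the gradients at $\lambda^*$. This comparison creates two circular dependencies. \textbf{(i)} The regret of the $\lambda$-learner is bounded in terms of its own cumulative loss, which contains the regret. \textbf{(ii)} The second moments at $\lambda^*$ contain the squared norms of the true gradients, which are the quantities to be bounded. Each dependency is resolved by solving an implicit inequality, and a nested square root must be removed in between. Crude estimates do not avoid this work: a worst-case regret bound in (i) leaves a term of order $T^{-3/4}$, and a worst-case gradient bound in (ii) loses the dependence on $V^*$.

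\subsection*{Contributions}
We give a proof in which neither dependency arises. Write the update direction in round $t$ as
\begin{equation}\label{eq:split}
 v_t=\underbrace{\nabla\Loss(w_t)}_{\text{true gradient}}
 +\underbrace{(\lambda_t-\lambda^*)\,d_t}_{\text{tuning error}}
 +\underbrace{\xi_t}_{\text{noise at }\lambda^*},
\end{equation}
where $d_t$ is the pseudo-label correction, and let $S_T^2=\sum_{t\le T}\norm{v_t}^2$. Take the inner product of~\eqref{eq:split} with $v_t$ and sum over $t$. The left side is $S_T^2$. The first sum on the right is controlled by the model update, the second by the $\lambda$-update, and the third by Cauchy--Schwarz. All three bounds carry a factor $S_T$, so one division bounds $S_T$ on every sample path. The theorem follows by taking expectations.

Both updates are handled by one telescoping inequality, which we prove. Together with~\eqref{eq:split}, it replaces five lemmas of~\cite{shoham}: the two AdaGrad guarantees quoted there without proof (Lemmas~3.4 and~B.1), the small-loss regret bound (Lemma~B.2), and the two algebraic lemmas (Lemmas~B.3 and~B.4). The only other ingredient is a variance computation, which we also include. The complete argument is in Appendix~\ref{app:proofs} and invokes no result from the literature.

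\section{Preliminaries and background}

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$ with feature marginal $P_X$, and let $f:\mathcal X\to\mathcal Y$ be a fixed teacher. Given a loss $\ell(w;x,y)$ that is differentiable in $w\in\reals^d$, the task is to find an approximate stationary point of
\[
 \Loss(w)\coloneqq\E_{(x,y)\sim P}[\ell(w;x,y)].
\]
Round $t$ supplies $n$ labeled samples $(x_t^i,y_t^i)\sim P$ and $N$ unlabeled samples $\tilde x_t^j\sim P_X$. They are independent of one another and of the past. We set $r\coloneqq n/N$.

\subsection*{Background and related work}
The algorithm, the quantities $\lambda^*$ and $V^*$, and the convergence rate are due to Shoham et al.~\cite{shoham}. Their analysis treats the gradient second moment as an online loss, as in Borsos et al.~\cite{borsos}, and derives a small-loss regret bound by the self-bounding argument of Srebro et al.~\cite{srebro}. Later work studies other prediction-powered optimizers, based on SVRG~\cite{ao}, on Follow-the-Leader tuning~\cite{sfyraki}, or on biased estimators~\cite{frankel}. We know of no other proof of the theorem for \method{} itself. Our variance bound is that of~\cite{shoham}, improved by a factor of two through the independence of the two batches. Frankel et al.~\cite{frankel} use this independence to write the variance exactly.

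The telescoping inequality we use (Lemma~\ref{lem:telescope}) is the standard AdaGrad computation. For squared distances it goes back to~\cite{auer,streeter,duchi}, and for non-convex objectives it appears in~\cite{kavis} and~\cite[Lemma~G.3]{dorfman}. Liu~\cite[Remark~4.6]{liu26} points out the analogy between these two cases, and our statement is phrased to cover both. Liu also gives a short analysis of plain AdaGrad-Norm on bounded objectives, which meets dependency (ii) and resolves it by the AM--GM inequality.

Bounding the AdaGrad accumulator directly, by writing the true gradient as a stochastic gradient minus noise, is also a known device; see Liu et al.~\cite{liu23} and Gratton and Toint~\cite{gratton}. Those analyses allow objectives that are unbounded above, involve logarithmic terms, and have no second learner. Our contribution is the three-term form~\eqref{eq:split}. Its middle term, paired with $v_t$, is exactly the sum that the $\lambda$-update controls, so both dependencies disappear in one step.

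\section{Convergence of Prediction-Powered SSL}

This section recalls the method of~\cite{shoham} and states two lemmas and the convergence theorem.

\paragraph{Notations.} Norms and inner products are Euclidean, and $\Var(X)\coloneqq\E\norm{X-\E X}^2$. We write $\E_{t-1}$ for expectation conditioned on everything before round $t$, and $\sum_t$ for a sum over $t=1,\dots,T$. The map $\mathrm{clamp}$ is the projection of $\reals$ onto $[0,1]$. If an AdaGrad denominator vanishes, so does its numerator, and the step is taken to be zero.

\paragraph{Prediction-Powered gradients.} At the current iterate $w_t$, define
\begin{equation}\label{eq:gradients}
\begin{aligned}
 g_t&\coloneqq\frac1n\sum_{i=1}^n\nabla\ell(w_t;x_t^i,y_t^i),\\
 d_t&\coloneqq\frac1N\sum_{j=1}^N\nabla\ell(w_t;\tilde x_t^j,f(\tilde x_t^j))
 -\frac1n\sum_{i=1}^n\nabla\ell(w_t;x_t^i,f(x_t^i)).
\end{aligned}
\end{equation}
The prediction-powered gradient with weight $\lambda$ is $g_t+\lambda d_t$.

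\paragraph{Assumptions.} We make the assumptions of~\cite[Theorem~3.5]{shoham}. Call a differentiable function $F$ \emph{$b$-smooth} if
\[
 F(u')\le F(u)+\ip{\nabla F(u)}{u'-u}+\tfrac b2\norm{u'-u}^2\qquad\text{for all }u,u'.
\]
For constants $\beta,M,G>0$, we assume that $\Loss$ is $\beta$-smooth, that $|\Loss(w)|\le M$, and that $\norm{\nabla\ell(w;x,y)}\le G$ for all $w,x,y$. The last bound justifies differentiating under the expectation. Since both batches have feature distribution $P_X$, we get
\begin{equation}\label{eq:basic}
 \E_{t-1}g_t=\nabla\Loss(w_t),\qquad \E_{t-1}d_t=0,\qquad \norm{d_t}\le2G.
\end{equation}
With $(x,y)\sim P$, the gradient noise and the teacher's error are measured by
\[
 \sigma^2\coloneqq\sup_w\Var\big(\nabla\ell(w;x,y)\big),\qquad
 \sigma_e^2\coloneqq\sup_w\Var\big(\nabla\ell(w;x,y)-\nabla\ell(w;x,f(x))\big).
\]

\subsection{Variance under optimal tuning}

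The benchmark weight and its variance bound are defined in~\cite{shoham} by
\begin{equation}\label{eq:star}
 \lambda^*\coloneqq\frac{\sigma^2}{(1+r)(\sigma^2+\sigma_e^2)}\in[0,1],\qquad
 V^*\coloneqq\frac{4\sigma^2}{n}\cdot\frac{\frac{\sigma_e^2}{\sigma^2+\sigma_e^2}+r}{1+r}
 =\frac{4\sigma^2}{n}(1-\lambda^*).
\end{equation}
When $\sigma=0$ we take $\lambda^*=V^*=0$. The following lemma is proved in Appendix~\ref{app:variance}.

\begin{lemma}\label{lem:variance}
The noise $\xi_t\coloneqq g_t+\lambda^*d_t-\nabla\Loss(w_t)$ satisfies $\E_{t-1}\norm{\xi_t}^2\le V^*/2$.
\end{lemma}

\subsection{Convergence under online tuning}

Since $\lambda^*$ depends on the unknown $\sigma$ and $\sigma_e$, \method{} learns a weight $\lambda_t$ together with the model. Algorithm~\ref{alg:ppssl} restates the method.

\begin{algorithm}[ht]
\caption{\method{} (Shoham et al.~\cite{shoham})}\label{alg:ppssl}
\begin{algorithmic}[1]
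\STATE \textbf{Input:} teacher $f$, step parameter $\eta_0>0$, initial values $w_1\in\reals^d$ and $\lambda_1\in(0,1]$.
\FOR{$t=1,\dots,T$}
\STATE Draw the two batches and form $g_t$ and $d_t$ as in~\eqref{eq:gradients}.
\STATE $v_t\gets g_t+\lambda_td_t$ \ and \ $S_t\gets\big(\sum_{s\le t}\norm{v_s}^2\big)^{1/2}$
\STATE $w_{t+1}\gets w_t-\eta_0v_t/S_t$
\STATE $\lambda_{t+1}\gets\mathrm{clamp}\Big(\lambda_t-h_t'(\lambda_t)\big/\big(2\sum_{s\le t}h_s'(\lambda_s)^2\big)^{1/2}\Big)$, where $h_t(\lambda)\coloneqq\norm{g_t+\lambda d_t}^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{One inequality for both updates.} Each update moves along some direction, divided by the root sum of squares of the directions so far. The next lemma, proved in Appendix~\ref{app:telescope}, applies to any such sequence. It is deterministic, and the directions need not be related to the function $F$.

\begin{lemma}\label{lem:telescope}
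Let $b,\theta>0$ and let $F:\reals^k\to\reals$ be $b$-smooth. Let $z_1,\dots,z_T\in\reals^k$ and $Z_t\coloneqq(\sum_{s\le t}\norm{z_s}^2)^{1/2}$. Suppose that $F(u_1),\dots,F(u_{T+1})\in[0,B]$ and that $F(u_{t+1})\le F(u_t-\theta z_t/Z_t)$ for all $t\le T$. Then
\[
 \sum_t\ip{\nabla F(u_t)}{z_t}\le\Big(\frac B\theta+b\theta\Big)Z_T.
\]
\end{lemma}

We can now state~\cite[Theorem~3.5]{shoham} with explicit constants. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under the assumptions above, Algorithm~\ref{alg:ppssl} with $\eta_0=\sqrt{2M/\beta}$ satisfies, for every $T\ge1$,
\[
 \E\Big[\frac1T\sum_{t=1}^T\norm{\nabla\Loss(w_t)}^2\Big]
 \le2\sqrt{\frac{M\beta V^*}{T}}+\frac{8M\beta}{T}+\frac{8\sqrt{M\beta}\,G}{T}.
\]
\end{theorem}

The three terms come from the noise, the true gradient, and the tuning error in~\eqref{eq:split}, in that order. The proof in~\cite{shoham} gives the constants $8$, $64$, and $64\sqrt3$ in place of $2$, $8$, and $8$.

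\section{Discussion}

The convergence of \method{} reduces to a deterministic bound on its accumulator, inequality~\eqref{eq:accumulator} below. The derivation of that bound uses nothing about $\lambda^*$ except that it lies in $[0,1]$. Hence, on every run,
\[
 S_T\le\sqrt{8M\beta}+\sqrt8\,G+\min_{\lambda\in[0,1]}\Big(\sum_t\norm{g_t+\lambda d_t-\nabla\Loss(w_t)}^2\Big)^{1/2}.
\]
The accumulator thus exceeds the realized noise of the best weight in hindsight by at most a constant that does not depend on $T$.

Like the original theorem, our result assumes a bounded objective, bounded gradients, a fixed teacher, and fresh batches with a common feature distribution. We have not attempted to relax these conditions.

\appendix

\section{Theoretical analysis of \method}\label{app:proofs}

We prove the variance bound first, then the theorem, and finally the telescoping inequality.

\subsection{Proof of Lemma~\ref{lem:variance}}\label{app:variance}

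\begin{proof}
Condition on the past and write $\lambda=\lambda^*$. For $(x,y)\sim P$, let $a$ be the centered version of $\nabla\ell(w_t;x,y)$, and let $e$ be the centered version of $\nabla\ell(w_t;x,y)-\nabla\ell(w_t;x,f(x))$. The centered pseudo-label gradient is then $a-e$. Thus $\xi_t$ is a sum of $n$ copies of $((1-\lambda)a+\lambda e)/n$ and $N$ copies of $\lambda(a-e)/N$, all independent and of mean zero. Using $\norm{p+q}^2\le2\norm p^2+2\norm q^2$,
\begin{align*}
 n\,\E\norm{\xi_t}^2
 &=\E\norm{(1-\lambda)a+\lambda e}^2+r\lambda^2\,\E\norm{a-e}^2\\
 &\le2(1-\lambda)^2\sigma^2+2\lambda^2\sigma_e^2+2r\lambda^2(\sigma^2+\sigma_e^2)
 =2(1-\lambda)\sigma^2=nV^*/2,
\end{align*}
where the simplification uses $\lambda^2(1+r)(\sigma^2+\sigma_e^2)=\lambda\sigma^2$, from~\eqref{eq:star}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Apply Lemma~\ref{lem:telescope} to $u_t=w_t$ and $z_t=v_t$, with $F=\Loss+M$ and $(B,b,\theta)=(2M,\beta,\eta_0)$:
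\begin{equation}\label{eq:model}
 \sum_t\ip{\nabla\Loss(w_t)}{v_t}\le\sqrt{8M\beta}\,S_T.
\end{equation}
Next take $u_t=\lambda_t$ and $z_t=\ip{d_t}{v_t}=\frac12h_t'(\lambda_t)$, so that $\lambda_{t+1}=\mathrm{clamp}\big(\lambda_t-z_t/(\sqrt2Z_t)\big)$. Clamping cannot increase $F(\lambda)=\frac12(\lambda-\lambda^*)^2$, because $\lambda^*\in[0,1]$. The lemma therefore applies with $(B,b,\theta)=(\frac12,1,\frac1{\sqrt2})$. Since $|z_t|\le2G\norm{v_t}$ by~\eqref{eq:basic}, it gives
\begin{equation}\label{eq:weight}
 \sum_t(\lambda_t-\lambda^*)\ip{d_t}{v_t}\le\sqrt2\,Z_T\le\sqrt8\,G\,S_T.
\end{equation}
Now pair the identity $v_t=\nabla\Loss(w_t)+(\lambda_t-\lambda^*)d_t+\xi_t$ with $v_t$ and sum:
\[
 S_T^2=\sum_t\ip{\nabla\Loss(w_t)}{v_t}+\sum_t(\lambda_t-\lambda^*)\ip{d_t}{v_t}+\sum_t\ip{\xi_t}{v_t}.
\]
Bound the three sums by~\eqref{eq:model}, \eqref{eq:weight}, and Cauchy--Schwarz, and divide by $S_T$. This yields
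\begin{equation}\label{eq:accumulator}
 S_T\le\sqrt{8M\beta}+\sqrt8\,G+\Big(\sum_t\norm{\xi_t}^2\Big)^{1/2},
\end{equation}
which also holds when $S_T=0$. By Jensen's inequality and Lemma~\ref{lem:variance}, the last term has expectation at most $\sqrt{TV^*/2}$.

Finally, $w_t$ and $\lambda_t$ are determined before round $t$, so~\eqref{eq:basic} gives $\E_{t-1}v_t=\nabla\Loss(w_t)$. Taking expectations in~\eqref{eq:model} and~\eqref{eq:accumulator},
\[
 \E\sum_t\norm{\nabla\Loss(w_t)}^2\le\sqrt{8M\beta}\;\E S_T
 \le8M\beta+8\sqrt{M\beta}\,G+2\sqrt{M\beta V^*T}.
\]
This is the claimed bound multiplied by $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:telescope}}\label{app:telescope}

\begin{proof}
Write $F_t=F(u_t)$ and $Z_0=0$. If $Z_t>0$, apply smoothness to the step $-\theta z_t/Z_t$ from $u_t$, use the hypothesis on $F(u_{t+1})$, and multiply by $Z_t$:
\begin{align*}
 \theta\ip{\nabla F(u_t)}{z_t}
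 &\le Z_t(F_t-F_{t+1})+b\theta^2\,\frac{Z_t^2-Z_{t-1}^2}{2Z_t}\\
 &\le Z_{t-1}F_t-Z_tF_{t+1}+(B+b\theta^2)(Z_t-Z_{t-1}).
\end{align*}
The second inequality uses $F_t\le B$ and $Z_{t-1}\le Z_t$. If $Z_t=0$, the first and last expressions both vanish. Summing over $t$, the right side telescopes to $(B+b\theta^2-F_{T+1})Z_T\le(B+b\theta^2)Z_T$. Divide by $\theta$.
\end{proof}

\end{document}
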